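# Testing the Monotonicity of Individual Trajectories in Functional/Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A monotone mean curve does not imply that each subject follows a monotone course. We determine when longitudinal data can reveal the difference. Each of $n$ subjects has a bounded trajectory, measured with sub-Gaussian errors at $k\ge2$ random, noninformative times. The null hypothesis is that every trajectory is monotone. Under the alternative, the trajectories are Hölder of order $\beta\le2$, and a fraction $\pi$ of them contain a reversal of depth at least $\delta$. We find the smallest detectable $\delta$, up to a constant factor, for all $k$, all large $n$ and $C/n\le\pi\le1/2$. One test attains it without knowledge of $\beta$, $\pi$ or the error distribution, and keeps its level with no smoothness under the null hypothesis. For fixed $\pi$, a phase transition occurs at $k\asymp\log n$. With bounded $k$ and i.i.d. errors, the rate is $(\log\log n/\log n)^2$. If the error law may depend on the trajectory, the rate is $k^{-2}$ for $k\le\log n$. When $k$ grows as a power of $n$, the rate is that of a single curve. For $k\le\log n$, we also show that combining conventional subjectwise tests is suboptimal under Gaussian errors, and that estimating the mean reversal depth is at least quadratically harder than testing.

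**Key words and phrases:** Chebyshev polynomial, minimax testing, moment matching, monotone trajectories, phase transition, sparse and dense functional/longitudinal data.

## 1. Introduction

This study is prompted by the analysis of gray matter volume in Chen, Gao, Fu and Zhu (2019). Those authors estimate a mean curve under a monotonicity constraint, and support the constraint with plots suggesting that volume declines within individuals. They also suggest testing monotonicity before imposing it. But monotonicity of individuals is a much stronger claim than monotonicity of their mean. It says that the decline is irreversible, so that no subgroup ever recovers. It is also a working assumption of methods such as those of Paul, Peng and Burman (2016) and Dawson and Müller (2018). We ask whether a few noisy measurements per subject can refute it.

We work with increasing trajectories and the model
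$$y_{ij}=X_i(s_{ij})+\varepsilon_{ij},\qquad j=1,\dots,k;\quad i=1,\dots,n. \tag{1.1}$$
The $X_i$ are independent copies of a random function $X:[0,1]\to[-1,1]$. The times are i.i.d. and independent of the trajectories, with a density bounded above and below. The errors are centered and sub-Gaussian. In the **IID** error model they share one unknown distribution. In the heterogeneous model **HET**, their distribution may depend on the time and the trajectory, as it does for binary responses.

The *reversal depth* of a curve is $D(x)=\sup_{s\le t}\{x(s)-x(t)\}$. Writing $\mathcal H(\beta,L)$ for a Hölder ball with $0<\beta\le2$, we test
$$H_0:\ X\text{ is nondecreasing a.s.}$$
against
$$H_1(\delta,\pi):\ X\in\mathcal H(\beta,L)\text{ a.s. and }P\{D(X)\ge\delta\}\ge\pi .$$
Reversals may occur at different times in different subjects, and the remaining subjects may mask them.

Much is known about testing whether one deterministic function is monotone; see Ghosal, Sen and van der Vaart (2000), Dümbgen and Spokoiny (2001), Baraud, Huet and Laurent (2005), Akakpo, Balabdaoui and Durot (2014) and Zhao and Kaplan (2026). With $k$ observations, the familiar uniform-norm rate is $(\log k/k)^{\beta/(2\beta+1)}$. For longitudinal data, tests have been developed for mean or coefficient functions (Ahkim, Gijbels and Verhasselt (2017); Patilea and Saidi (2026)). For a twice differentiable mean, the transition from sparse to dense data occurs at $k\asymp n^{1/4}$ (Cai and Yuan (2011); Zhang and Wang (2016); Chen et al. (2019)). We know of no minimax theory for $H_0$, which constrains the support of the law of $X$.

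Our tools come from another literature. Polynomial approximation and moment matching were developed for nonsmooth functionals by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); the latter also localize by sample splitting. Wu and Yang (2019) exploit the growth of Chebyshev polynomials outside an interval. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) estimate a population of binomial parameters, where a transition at $\log n$ trials also appears. The closest testing results are those of Juditsky and Nemirovski (2002) for shape hypotheses on one signal, and Blanchard, Carpentier and Gutzeit (2018) for a Gaussian mean in an orthant. Both use moment matching and determine rates up to logarithmic factors. Our scalar priors are of the same kind. In the present problem, however, the logarithmic factors carry the entire benefit of having many subjects, so they must be found exactly.

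We make three contributions. First, we prove that the minimax separation has the order of
$$\rho=h^\beta\min\Big\{1,\ \frac{\log\{e/(\pi h)\}}{d}\Big\}^2,\qquad h=\min\Big(1,\frac\lambda k\Big)^{1/(2\beta+1)},\qquad \lambda=\log(nk), \tag{1.2}$$
where
$$d=\frac{\lambda}{\log(e+\lambda/k)}\ \text{ under IID},\qquad d=\min(k,\lambda)\ \text{ under HET}.$$
This holds uniformly in $k\ge2$ and $C/n\le\pi\le1/2$, for large $n$. Second, we construct a test that attains (1.2) adaptively and is valid in finite samples for all bounded monotone processes. Third, we show that two natural approaches miss this rate for sparse data: combining conventional subjectwise tests, and relying on a uniformly accurate estimate of the violation.

Section 2.1 constructs the test, Section 2.2 states the main results, and Section 2.3 examines the two other approaches. Section 3 concludes. Assumptions, lemmas and proofs are in the Appendix.

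## 2. Testing Procedure and Theory

### 2.1. A test of individual monotonicity

**Contrasts.** For $l\ge3$, let $\mathcal W_l$ consist of the pairs $w=(I,I')$ of disjoint dyadic subintervals of $[0,1]$ such that $I$ lies to the left of $I'$, each has length $2^{-l}$ or $2^{-l-1}$, and their convex hull has length at most $12\cdot2^{-l}$. The level $l$ is regarded as part of the label $w$. There are $3\cdot2^l$ choices of $I$ and at most $36$ of $I'$, so $|\mathcal W_l|\le108\cdot2^l$. With $S$ a generic visit time, put
$$\theta_w(x)=E\{x(S)\mid S\in I'\}-E\{x(S)\mid S\in I\}.$$
Under $H_0$, every $\theta_w(X)$ is nonnegative.

Let $T_J$ be the Chebyshev polynomial of odd degree $J$. For $A>0$, define
$$Q(u)=T_J(1-2u/A)-1=\sum_{j=1}^Ja_ju^j .$$
Then
$$Q\le0\text{ on }[0,\infty),\qquad Q\ge-2\text{ on }[0,A],\qquad Q(-u)\ge\cosh\big(J\sqrt{u/A}\big)-1\ \text{ for }0\le u\le A. \tag{2.1}$$
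The last bound follows from $T_J(1+2y)=\cosh(2J\operatorname{arsinh}\sqrt y)$. Thus $EQ\{\theta_w(X)\}\le0$ under $H_0$. Subjects with contrasts in $[0,A]$ can lower this expectation by at most 2, whereas contrasts well below $-A/J^2$ raise it exponentially. The test estimates this expectation after discarding subjects whose contrasts are visibly large.

**Pilot estimates.** List each subject's visits in random order and put $k'=\max(1,\lfloor k/3\rfloor)\ge k/5$. The first $k'$ visits form the *left group*, the next $k'$ the *right group*, and the rest the *pilot group*. With $f_0$ the lower bound on the density of $S$, set
$$p_l=f_02^{-l-1},\qquad \tau_l=100\{\lambda2^l/(f_0k)\}^{1/2}.$$
If $\tau_l\le2$, let $\tilde\theta_{iw}$ be subject $i$'s average pilot response in $I'$ minus that in $I$, clipped to $[-2,2]$. An empty average is zero. If $\tau_l>2$, put $\tilde\theta_{iw}=0$. The latter case always applies when $k=2$ or $k\le\lambda$.

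**Estimates of powers.** Fix $w\in\mathcal W_l$, $J$, and an integer $M$ specified below. A subject is *eligible* if the left group has at least $M$ visits in $I$ and the right group has at least $M$ in $I'$. Pair the first $M$ of each, and let $Z_1,\dots,Z_M$ be the right-minus-left differences of the responses.

The *product version* is used under HET, and under IID when $k>\lambda$. It requires $J\le k'$, takes $M=\max(J,\lfloor k'p_l\rfloor)$, and sets
$$\hat z_j=\binom Mj^{-1}\sum_{r_1<\dots<r_j}Z_{r_1}\cdots Z_{r_j}.$$

The *deconvolution version* is used under IID when $k\le\lambda$. It learns the error law from nearly coincident visits, in the spirit of Delaigle, Hall and Meister (2008). Average $\exp\{z(y_{i2}-y_{i1})\}$ over the subjects $i\le n/2$ with $|s_{i1}-s_{i2}|\le n^{-1/2}$, using the value 1 if there are none. Let $\hat\varphi(z)$ be the projection of this average onto the complex disc with center 1 and radius $1/2$. Take $M=\min\{J,\max(1,\lfloor k'p_l\rfloor)\}$ and
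$$\hat z_j=\frac{j!}{M^j}\operatorname{Re}\int z^{-j}\,\frac{\exp\{z(Z_1+\dots+Z_M)\}}{\hat\varphi(z)^M}\,\mu(dz),$$
where $\mu$ is the uniform probability measure on the circle $|z|=1/2$.

**The test.** An *index of level $l$*, for $3\le l\le\lambda$, is a quadruple $(w,w',A,J)$ with $w\in\mathcal W_l$ and $w'\in\mathcal W_{l'}$ for some $3\le l'\le l$. Here $A$ is a power of two with $|\log_2A|\le2\lambda$, and $J\le\lambda$ is odd, with $J\le k'$ in the product version. Let $K_l$ be the number of such indices. For each index, define
$$g_i=\mathbf 1\{|\tilde\theta_{iw}|\le3\tau_l,\ |\tilde\theta_{iw'}|\le3\tau_{l'}\},\qquad V=\big[102\{1+(\tau_l+\tau_l^2)/A\}\big]^J .$$
Put $U_i=g_i\sum_ja_j\hat z_j$ if subject $i$ is eligible, and $U_i=0$ otherwise. Let $\bar U$ be the average over the $n'$ subjects with $i>n/2$.

We reject $H_0$ if either of the following occurs:

1. $\tilde\theta_{iw}\le-\tau_l$ for some $i$, $l$ and $w\in\mathcal W_l$.
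2. For some index,
$$\bar U>V\Big\{\Big(\frac{2^lK_l}{\alpha n'}\Big)^{1/2}+\frac{4C_0}{\alpha n^{1/4}}\Big\}. \tag{2.2}$$

Here $\alpha\in(0,1/2)$ is the nominal level. The constant $C_0$ comes from Lemma 2 and depends only on the bounds for the density of $S$.

### 2.2. Theoretical results

Throughout, $n,k\ge2$. The positive constants $c,C,n_0$ depend only on $\alpha,\beta,L$ and the density bounds, and may change between statements.

**Theorem 1.** *Under Assumptions (A)–(C) in the Appendix, with either error model, the test has level at most $\alpha$ over all of $H_0$ whenever $(nk)^9\ge12/\alpha$.*

**Theorem 2.** *Let $0<\beta\le2$, and assume (A)–(C) with either error model. If $n\ge n_0$ and $C/n\le\pi\le1/2$, the test has power at least $1-\alpha$ against every law in $H_1(C\rho,\pi)$.*

**Theorem 3.** *Let $0<\beta\le2$ and $0<\pi\le1/2$, and assume (A)–(C) with either error model. Every test of level $\alpha$ has power at most $\alpha+2/(nk)$ against some law in $H_1(c\rho,\pi)$. This remains true if the times are uniform and the null trajectories must lie in $\mathcal H(\beta,L)$. Under IID it remains true if the errors are known to be $N(0,1)$.*

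Let $\delta^*$ be the infimum of the depths at which some test has level $\alpha$ and power $1-\alpha$. Under the conditions of Theorem 2, we have $\delta^*\asymp\rho$. Substitution in (1.2) gives the following classification.

**Corollary 1.** *Assume (A)–(C), fix $0<\beta\le2$ and $0<\pi\le1/2$, and let $n$ be large.*

*Case 1 ($2\le k\le\log n$).*
$$\delta^*\asymp\Big\{\frac{\log(e+k^{-1}\log n)}{\log n}\Big\}^2\ \text{ under IID},\qquad \delta^*\asymp k^{-2}\ \text{ under HET}.$$

*Case 2 ($\log n\le k\le n$). In both models,*
$$\delta^*\asymp\Big(\frac{\log n}k\Big)^{\beta/(2\beta+1)}\Big\{\frac{\log(ek/\log n)}{\log n}\Big\}^2 .$$

*Case 3 ($k\ge n^a$ for a fixed $a>0$). In both models, $\delta^*\asymp(\log k/k)^{\beta/(2\beta+1)}$.*

**Remark 1.** The dense and ultra-dense designs of Chen et al. (2019) fall in Case 3, where the cohort improves on the single-curve rate by at most a constant. Every gain in order occurs deep inside their sparse regime. In Case 1 the rate does not depend on the smoothness.

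**Remark 2.** Fix $\pi$ and a small depth $\delta$, and allow arbitrarily many subjects. Under IID, two visits per subject suffice. Under HET, the number of visits needed is of exact order $\delta^{-1/2}$. By comparison, the single-curve rate for Lipschitz trajectories requires about $\delta^{-3}\log(1/\delta)$ visits.

**Remark 3.** Rare subgroups can be found. If $k\asymp\log n$ and $\delta$ is small and fixed, then for large $n$ a prevalence of $n^{-c\sqrt\delta}$ is detectable, whereas a prevalence of $n^{-C\sqrt\delta}$ is not.

### 2.3. Comparison with two natural approaches

The polynomial $Q$ oscillates, so making a subject's data more steeply increasing can move our test toward rejection. The next result shows that optimal tests must sometimes behave this way.

Call a test *trend-respecting* if adding $bs_{ij}$, with $b\ge0$, to the responses of one subject never increases its rejection probability. Subjectwise isotonic residual sums of squares, local Kendall statistics and one-sided multiscale contrasts have this property. It is preserved when they are combined by a monotone rule, such as Bonferroni's or Fisher's.

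**Proposition 1.** *Suppose that the errors are $N(0,1)$, $\pi\le1/2$ and $n\ge n_0$. Every trend-respecting test of level $\alpha$ has power at most $\alpha+2/n$ against some law in $H_1\{(64k\log n)^{-1/2},\pi\}$.*

For fixed $\pi$ and $k\le\log n$, such tests therefore lose a factor of order at least $\log n$ relative to the IID rate.

One might instead estimate the mean reversal depth $ED(X)$ and reject when the estimate exceeds its worst-case error. This is also suboptimal.

**Proposition 2.** *Assume (A)–(C) with either error model. Let $0<\beta\le2$, $k\le\lambda$ and $n\ge n_0$, and consider laws with $X\in\mathcal H(\beta,L)$ a.s. The test has power at least $1-\alpha$ whenever $ED(X)\ge Cd^{-2}$. In contrast, every estimator of $ED(X)$ has maximal mean absolute error at least $cd^{-1}$.*

## 3. Discussion

We have determined, up to constants, how deep and how common reversals must be for longitudinal data to expose them. The answer differs sharply from the theory for the mean. In particular, under HET there is a population in which half the subjects reverse by order $k^{-2}$ and whose data have exactly the same law as those of a monotone population. Failure to reject is therefore weak evidence of irreversibility.

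The results concern orders of magnitude. The constants in the test are very conservative, and a practical calibration remains to be developed. We have not treated $\beta>2$, informative visit times or unequal numbers of visits. For error models between IID and HET, such as a time-varying scale, our theorems give the exact order when $k\ge\log n$, but only upper and lower bounds for smaller $k$.

## Appendix

### A.1. Assumptions

**(A) Trajectories.** Subjects are i.i.d. The process $X$ is jointly measurable, with values in $[-1,1]$.

**(B) Time points.** The $s_{ij}$ are i.i.d. and independent of the trajectories. Their unknown density satisfies $f_0\le f\le f_1$ on $[0,1]$, for known constants $0<f_0\le1\le f_1$.

**(C) Errors.** Given the trajectory and the times, the errors are independent and satisfy $E\exp(t\varepsilon_{ij})\le\exp(t^2/2)$ for all real $t$. Under HET, the conditional law of $\varepsilon_{ij}$ is an unknown function of $(X_i,s_{ij})$. Under IID, it is one fixed unknown law.

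The ball $\mathcal H(\beta,L)$ consists of the functions $x:[0,1]\to[-1,1]$ with $|x(s)-x(t)|\le L|s-t|^\beta$ if $\beta\le1$, or $|x'(s)-x'(t)|\le L|s-t|^{\beta-1}$ if $1<\beta\le2$. In the second case $|x'|\le2+L$.

### A.2. Proof of Theorem 1

We omit the subject index.

**Lemma 1.** *For $w\in\mathcal W_l$ and $u\ge1$, we have $P(|\tilde\theta_w-\theta_w|\ge u\tau_l\mid X)\le6e^{-10\lambda u^2}$.*

*Proof.* The probability is zero if $\tau_l>2$ or $u\tau_l>4$. Otherwise, the number $N$ of pilot visits in either interval is binomial, with mean at least $m_0=kp_l/3=10^4\lambda/(6\tau_l^2)$. Since $\tau_l^{-2}\ge u^2/16$, Chernoff's inequality gives
$$P(N<m_0/2)\le e^{-m_0/8}\le e^{-10\lambda u^2}.$$
Given $X$ and $N$, the responses in the interval are i.i.d. and sub-Gaussian with variance proxy 2. If $N\ge m_0/2$, their average deviates from its mean by at least $u\tau_l/2$ with probability at most $2\exp(-Nu^2\tau_l^2/16)\le2e^{-10\lambda u^2}$. Add the bounds for the two intervals. Clipping does not increase the error. ∎

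Under IID, let $\varphi(z)=Ee^{z\xi}$, where $\xi$ is the difference of two errors. The variable $\xi$ is symmetric and $Ee^{t\xi}\le e^{t^2}$. Hence, for $|z|=1/2$,
$$|\varphi(z)-1|\le E\cosh(\xi/2)-1\le e^{1/4}-1<1/2 .$$
Put $\Delta=\int|\hat\varphi-\varphi|\,d\mu$ in the deconvolution version, and $\Delta=0$ in the product version. Let $\gamma=\min(\beta,1/2)$.

**Lemma 2.** *Under $H_0$, $E\Delta\le C_0n^{-1/4}$, where $C_0$ depends only on $f_0$ and $f_1$. If $X\in\mathcal H(\beta,L)$ a.s., then $E\Delta\le Cn^{-\gamma/2}$.*

*Proof.* Put $b=n^{-1/2}$. The event $F=\{|s_1-s_2|\le b\}$ has probability at least $f_0^2b$. The number $N$ of subjects used in $\hat\varphi$ is binomial, so $E(N+1)^{-1}\le2/(f_0^2\sqrt n)$. Each averaged term has second absolute moment at most $e^3$, and mean $\varphi(z)E[e^{z\{X(s_2)-X(s_1)\}}\mid F]$. Projection does not increase the distance to $\varphi(z)$. Thus, for an absolute constant $C'$,
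$$E\Delta\le C'\big[f_0^{-1}n^{-1/4}+E\{|X(s_2)-X(s_1)|\mid F\}\big].$$
For nondecreasing $x$ with values in $[-1,1]$, we have $\int_0^{1-u}\{x(s+u)-x(s)\}\,ds\le2u$. The last expectation is therefore at most $2f_1^2b/f_0^2$ under $H_0$. On $\mathcal H(\beta,L)$ it is at most $(2+L)b^{\min(\beta,1)}$. ∎

Fix an index and a subject with $i>n/2$, and condition on the first half of the sample. Let $U^\circ$ be $U$ with $\varphi$ in place of $\hat\varphi$; in the product version, $U^\circ=U$. Let $\kappa$ be the probability of eligibility, which does not depend on $X$.

In the product version, put $\vartheta=\theta_w(X)$. In the deconvolution version, let $\vartheta$ be the average of the $M$ noiseless differences. In both cases $E(\vartheta\mid X,\text{eligible})=\theta_w(X)$, and $\vartheta\ge0$ if $X$ is nondecreasing. Call $X$ *flat* if $|\theta_w|\le4\tau_l$ and $|\theta_{w'}|\le4\tau_{l'}$. In the deconvolution version every $X$ is flat and $g=1$.

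**Lemma 3.**

*(a) $E(U^\circ\mid X)=\kappa\,P(g=1\mid X)\,E\{Q(\vartheta)\mid X,\text{eligible}\}$, and $|EU-EU^\circ|\le V\Delta$.*

*(b) $E(U^2\mid X)\le V^2$. If $X$ is not flat, then $E(U^2\mid X)\le6e^{-9\lambda}V^2$.*

*(c) $\kappa\ge(2+\tau_l)^{-4J}$.*

*Proof.* The polynomial $T_J(1+2y)$ has only negative roots, so its coefficients are positive. Together with $k'\ge k/5$, this gives
$$\sum_j|a_j|A^j\le T_J(3)\le6^J,\qquad \frac{\lambda}{k'p_l}\le\frac{\tau_l^2}{1000}. \tag{A.1}$$

*Product version.* Given $X$ and eligibility, the $Z_r$ are i.i.d. with mean $\theta=\theta_w$ and variance $v\le4$, and are independent of $g$. Hence $E\hat z_j=\theta^j$, which proves (a).

Expanding in the centered variables $Z_r-\theta$, and using $\binom Mr\ge(M/J)^r$ for $r\le J$, we obtain
$$E\hat z_j^2=\sum_{r=0}^j\binom jr^2\theta^{2(j-r)}v^r\binom Mr^{-1}\le\big(|\theta|+2\sqrt{J/M}\big)^{2j}\le(|\theta|+\tau_l)^{2j}.$$
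The last step uses $M\ge k'p_l/2$ and (A.1). By Minkowski's inequality,
$$E(U^2\mid X)\le P(g=1\mid X)\,36^J\{1+(|\theta|+\tau_l)/A\}^{2J}.$$
If $|\theta|\le4\tau_l$, this is at most $P(g=1\mid X)V^2$. If in addition $|\theta_{w'}|>4\tau_{l'}$, Lemma 1 bounds that probability by $6e^{-10\lambda}$. If $|\theta|=(3+u)\tau_l$ with $u>1$, Lemma 1 and $J\le\lambda$ give the bound $6e^{-10\lambda u^2}u^{2J}V^2\le6e^{-9\lambda}V^2$. This proves (b).

*Deconvolution version.* Condition on $X$ and the times. Then $E\exp(z\sum_rZ_r)=e^{zM\vartheta}\varphi(z)^M$. With the true $\varphi$, Cauchy's formula gives $E\hat z_j=\vartheta^j$.

On $|z|=1/2$, we have $|e^{zM\vartheta}|\le e^M$ and
$$|(\varphi/\hat\varphi)^M-1|\le2M3^{M-1}|\hat\varphi-\varphi|\le6^M|\hat\varphi-\varphi| .$$
Also, $\exp(z\sum_rZ_r)$ has $L^2$ norm at most $e^{3M/2}$, and $|\hat\varphi|^{-M}\le2^M$. Finally, $M\le J$, and $2J/M\le\tau_l^2$ by (A.1) and $\tau_l>2$. Therefore
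$$|E\hat z_j-\vartheta^j|\le17^J\tau_l^{2j}\Delta,\qquad (E\hat z_j^2)^{1/2}\le9^J\tau_l^{2j}.$$
Summing with (A.1) proves (a) and (b).

*Eligibility.* The two relevant counts are independent, and each is stochastically at least $\mathrm{Bin}(k',p_l)$. A binomial variable reaches the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman (1980)). So $\kappa\ge1/4$ if $M\le k'p_l$.

Otherwise $k'p_l<M\le\min(J,k')$. Form $M$ blocks of $\lfloor k'/M\rfloor$ visits in each group. A block hits the required interval with probability at least
$$1-e^{-k'p_l/(2M)}\ge k'p_l/(4M)\ge(2+\tau_l)^{-2}.$$
Requiring a hit in all $2M$ blocks proves (c). ∎

*Proof of Theorem 1.* Fewer than $k$ pairs $w$ have $\tau_l\le2$. By Lemma 1, Step 1 rejects with probability at most $6nke^{-10\lambda}\le\alpha/2$.

By Lemma 2, $\Delta\le4C_0/(\alpha n^{1/4})$ except with probability $\alpha/4$. Condition on a first half of the sample for which this holds. By (2.1) and Lemma 3, $EU\le V\Delta$ and $EU^2\le V^2$. Chebyshev's inequality bounds the probability of (2.2) by $\alpha2^{-l}/K_l$. The sum over all indices is at most $\alpha/4$. ∎

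### A.3. Proof of Theorem 2

**Lemma 4.** *For continuous $x$, we have $D(x)\le3\sum_{l\ge3}\max_{w\in\mathcal W_l}\{-\theta_w(x)\}_+$.*

*Proof.* Given $s<t$, choose $l_0\ge3$ with $6\le2^{l_0}(t-s)<12$. For $l\ge l_0$, put
$$R_l=2^{-l}\big[\lfloor2^ls\rfloor+2,\ \lfloor2^ls\rfloor+3\big),\qquad R_l'=2^{-l}\big[\lfloor2^lt\rfloor-2,\ \lfloor2^lt\rfloor-1\big).$$
These intervals lie in $[s,t]$. The pairs $(R_{l+1},R_l)$ and $(R'_l,R'_{l+1})$ belong to $\mathcal W_l$, and $(R_{l_0},R'_{l_0})$ belongs to $\mathcal W_{l_0}$. By continuity, their contrasts telescope to $x(t)-x(s)$. At most three pairs occur at each level. ∎

Let $l_*$ be the smallest $l\ge3$ with $27L2^{-\beta l}\le\tau_l$. From the definitions,
$$2^{-l_*}\asymp h,\qquad \tau_l\asymp h^\beta(1+\lambda/k)^{1/2}\,2^{(l-l_*)/2}. \tag{A.2}$$

Assign to each $w\in\mathcal W_l$ a companion $w'$. If $l\le l_*$, take $w'=w$. If $l>l_*$, take $w'\in\mathcal W_{l_*}$ to consist of two intervals of length $2^{-l_*}$, separated by a gap of that length, one of which contains the left endpoint of $w$. Flatness now refers to this choice.

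**Lemma 5.** *There is a constant $C_1$ such that, with $A_l=C_1h^\beta2^{-\gamma|l-l_*|}$, the following hold for $x\in\mathcal H(\beta,L)$ and $w\in\mathcal W_l$.*

*(a) If $x$ is flat, then $|\theta_w|\le A_l$. If $k\le\lambda$, the oscillation of $x$ on the hull of $w$ is at most $A_l$.*

*(b) If $-2\tau_l\le\theta_w<0$ and $\theta_{w'}\ge-2\tau_{l'}$, then $|\theta_{w'}|\le2\tau_{l'}$.*

*Proof.* If $k\le\lambda$, then $h=1$, $l_*$ is bounded, and the oscillation is at most $C2^{-l\min(\beta,1)}$. This proves (a) in that case, so in proving (a) we may assume $k>\lambda$.

For $l\le l_*$, (a) follows from (A.2), and (b) is immediate. Let $l>l_*$. If $\beta\le1$, both claims follow from $|\theta_w|\le12L2^{-\beta l}$ and $|\theta_{w'}|\le3L2^{-\beta l_*}\le\tau_{l_*}$.

If $\beta>1$, let $t_w$ be the contrast $\theta_w$ of the identity function. Then $0<t_w\le12\cdot2^{-l}$ and $2^{-l_*}\le t_{w'}\le3\cdot2^{-l_*}$. The ratios $\theta_w/t_w$ and $\theta_{w'}/t_{w'}$ are weighted averages of $x'$ within one interval of length at most $9\cdot2^{-l_*}$. They therefore differ by at most $9L2^{-(\beta-1)l_*}$. For flat $x$, it follows that
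$$|\theta_w|\le12\cdot2^{l_*-l}\big(4\tau_{l_*}+9L2^{-\beta l_*}\big)\le A_l .$$
If $\theta_w<0$, it follows that $\theta_{w'}\le27L2^{-\beta l_*}\le\tau_{l_*}$. ∎

*Proof of Theorem 2.* For a small constant $c_1\le1/5$, chosen below, put
$$b_l=l+\log(1/\pi),\qquad J_l=\frac{c_1d}{1+|l-l_*|},\qquad \delta_l=\begin{cases}A_l\min(1,30b_l/J_l)^2,&k\le n,\\ A_l,&k>n.\end{cases}$$
We claim that $\sum_l\delta_l\le C\rho$. For $k\le n$, this follows from $b_l\le b_{l_*}(1+|l-l_*|)$, the relation $b_{l_*}\asymp\log\{e/(\pi h)\}$, and the geometric decay of $A_l$. For $k>n$, we have $\log(e/h)\ge c\lambda\ge cd$, so $\rho\asymp h^\beta$ and the claim again holds. It thus suffices to consider $H_1(\delta,\pi)$ with $\delta>3\sum_l\delta_l$.

*Large violations.* Let $\mathcal S$ be the event that $\theta_w(X)<-2\tau_l$ for some $l$ and $w\in\mathcal W_l$. By Lemma 1, a subject in $\mathcal S$ triggers Step 1 with conditional probability at least $1/2$. If $P(\mathcal S)\ge\pi/2$, the power is at least $1-e^{-n\pi/4}\ge1-\alpha$. Assume from now on that $P(\mathcal S)<\pi/2$.

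*Choice of an index.* Put $q_l=\pi4^{-l}/108$, so that $\sum_l|\mathcal W_l|q_l\le\pi/4$. By Lemma 4, there are $l$ and $w\in\mathcal W_l$ such that
$$B=\mathcal S^c\cap\{\theta_w(X)<-\delta_l\}$$
has probability at least $q_l$. On $B$, Lemma 5(b) gives $|\theta_w|\le2\tau_l$ and $|\theta_{w'}|\le2\tau_{l'}$. Hence $X$ is flat on $B$, and $P(g=1\mid X)\ge1/2$ there by Lemma 1.

Lemma 5(a) now forces $\delta_l<A_l$. Consequently $k\le n$ and $30b_l<J_l$. In particular, $\lambda\le2\log n$ and $l\le c_1\lambda$.

Let $J\ge J_l/3$ be the largest odd integer not exceeding $J_l$, and let $A$ be the power of two in $[A_l,2A_l)$. Since $ck^{-1/2}2^{-l/2}\le A_l\le C_1$, we have $|\log_2A|\le2\lambda$ for large $n$. Also $J\le\lambda$, and in the product version $J\le c_1k\le k'$. So $(w,w',A,J)$ is an index.

By (A.2) and Lemma 3(c),
$$\log V+\log(1/\kappa)\le CJ(1+|l-l_*|)\log(e+\lambda/k).$$
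In both models $d\log(e+\lambda/k)\le2\lambda$. We can therefore fix $c_1$ so small that
$$\max(V,\ \kappa^{-1},\ 8^l)\le n^{\gamma/10}. \tag{A.3}$$

*The mean.* If $X$ is not flat, we are in the product version, and Lemma 3(b) and (A.3) give $|E(U^\circ\mid X)|\le\kappa$.

If $X$ is flat, then $|\vartheta|\le A$ by Lemma 5(a). The function $Q_-(u)=Q\{\min(u,0)\}$ is nonnegative, nonincreasing and convex, and $Q\ge Q_--2$ on $(-\infty,A]$. Lemma 3(a) and Jensen's inequality give
$$E(U^\circ\mid X)\ge\kappa\{P(g=1\mid X)Q_-(\theta_w)-2\}.$$
Combining the two cases,
$$EU^\circ\ge\kappa\{q_lQ(-\delta_l)/2-2\}.$$
Now $J\sqrt{\delta_l/A}\ge6b_l$, $b_l\ge3$ and $q_l^{-1}\le108e^{2b_l}$. By (2.1), $Q(-\delta_l)\ge\cosh(6b_l)-1\ge6/q_l$. Hence $EU^\circ\ge\kappa\ge n^{-\gamma/10}$.

*Conclusion.* Since $K_l\le C4^l\lambda^2$, (A.3) shows that the threshold in (2.2) is $o(n^{-\gamma/10})$. By Lemmas 2 and 3,
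$$E|\bar U-EU^\circ|\le V\big(n'^{-1/2}+E\Delta\big)=o(n^{-\gamma/10}).$$
Both statements are uniform over $k$, $\pi$ and the alternative. By Markov's inequality, Step 2 rejects with probability at least $1-\alpha$ for $n\ge n_0$. ∎

### A.4. Proof of Theorem 3

*Trajectories.* Fix a smooth nondecreasing $\Psi$ that equals 0 on $(-\infty,0]$ and 1 on $[1/2,\infty)$. Put
$$A=c_0h^\beta,\qquad N=\lfloor h^{-\min(\beta,1)}\rfloor,\qquad u_r(s)=\{s-(r-1)/N\}/h .$$
For $\theta\in[-A,A]^N$, define
$$x_\theta(s)=\sum_{r=1}^N\big[\theta_r\Psi\{u_r(s)\}+(A-\theta_r)\Psi\{u_r(s)-1/2\}\big]. \tag{A.4}$$
In cell $r$, where $0<u_r<1$, the curve moves first by $\theta_r$ and then by $A-\theta_r$. The cells are disjoint. The second move compensates for the first, so $\theta_r$ affects the curve only inside cell $r$, with a coefficient in $[0,1]$.

The curve is nondecreasing if all $\theta_r\ge0$, and $D(x_\theta)\ge\delta$ if some $\theta_r=-\delta$. Moreover, $|x_\theta|\le A(N+1)\le2c_0$, $|x_\theta'|\le CA/h$ and $|x_\theta''|\le CA/h^2$. If $\beta\le1$ and $|s-t|>h$, then
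$$|x_\theta(s)-x_\theta(t)|\le3A(N|s-t|+2)\le9c_0|s-t|^\beta .$$
These bounds give $x_\theta\in\mathcal H(\beta,L)$ for a sufficiently small constant $c_0\le1/3$.

*Two laws with equal moments.* Let $J\ge1$ and $0<\delta\le A$. Let $0=t_0<\dots<t_J=A$ be the points at which $T_J(1-2t_j/A)=(-1)^j$. Let $v_j$ be the value at $-\delta$ of the $j$th Lagrange basis polynomial for these nodes. Then $\sum_jv_jP(t_j)=P(-\delta)$ for every polynomial $P$ of degree at most $J$. The sign of $v_j$ is $(-1)^j$, so
$$\sum_jv_j=1,\qquad \sum_j|v_j|=T_J(1+2\delta/A).$$
Put
$$q=\frac2{1+T_J(1+2\delta/A)}\ge\exp\big(-2J\sqrt{\delta/A}\big).$$
Let $\nu_0$ give mass $q(v_j)_+$ to $t_j$. Let $\nu_1$ give mass $q(-v_j)_+$ to $t_j$ and mass $q$ to $-\delta$. These are probability measures with the same first $J$ moments.

Take $X=x_\theta$, with the $\theta_r$ i.i.d. from $\nu_0$ or from $\nu_1$. The first law satisfies $H_0$. Under the second, $P\{D(X)\ge\delta\}\ge1-e^{-Nq}$, which is at least $\pi$ if $Nq\ge3\pi/2$. This condition holds for
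$$\delta=A\min\Big\{1,\ \frac{\log\{2N/(3\pi)\}}{2J}\Big\}^2 .$$
Since $\pi\le1/2$, we have $\log\{2N/(3\pi)\}\ge c\log\{e/(\pi h)\}$. Hence $\delta\ge c\rho$ whenever $J\le Cd$. It remains to find such a $J$ for which the two laws of the data, with uniform times, are within $2/(nk)$ in total variation.

*HET with $k\le\lambda$.* Here $N=1$. Let $y_{ij}=\pm1$ with conditional mean $X_i(s_{ij})$. Assumption (C) holds by Hoeffding's lemma. Given the times, a subject's likelihood is $\prod_j\{1+y_jx_\theta(s_j)\}/2$, a polynomial of degree at most $k$ in $\theta_1$. With $J=k=d$, the two laws of the data coincide.

*All other cases.* Take $N(0,1)$ errors. If $k>\lambda$, then $kh\ge\lambda$ and $N\le k$. By Chernoff's inequality, no subject has more than $8kh$ visits in any cell, except with probability at most $nke^{-8\lambda}$. If $k\le\lambda$, this bound on the counts always holds. Condition on times that satisfy it.

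The data from different cells and subjects are then independent. In one cell, a sufficient statistic is $N(\theta_r\sqrt v,1)$ with $v\le8kh$. Thus $A^2v\le m$, where $m=\min(k,\lambda)$. Expand the likelihood ratios relative to $N(0,1)$ in Hermite polynomials. By the Cauchy–Schwarz inequality, the total variation distance for this cell is at most
$$\frac12\Big[\sum_{j>J}\frac{v^j}{j!}\Big\{\int t^j\,d(\nu_0-\nu_1)\Big\}^2\Big]^{1/2}\le\Big\{\sum_{j>J}\Big(\frac{em}{J}\Big)^j\Big\}^{1/2}. \tag{A.5}$$
Let $u=\lambda/m\ge1$ and $J=\lceil C_2\lambda/\log(e+u)\rceil$, so that $J\le Cd$. For a sufficiently large absolute constant $C_2\ge8$, we have $J/(em)\ge2\sqrt{e+u}$. Then (A.5) is at most $(em/J)^{J/2}\le e^{-2\lambda}$.

Summing over the $nN\le nk$ cells bounds the total variation distance by $nk(e^{-2\lambda}+e^{-8\lambda})\le2/(nk)$. ∎

### A.5. Proofs of the propositions

*Proof of Proposition 1.* Put $\delta=(64k\log n)^{-1/2}$. Compare the null law $X\equiv0$ with $X(s)=\theta s$, where $\theta$ equals $2\delta$ or $-\delta$ with equal probabilities. For large $n$, the second law lies in $H_1(\delta,\pi)$.

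Condition on the times, and let $\mathbf s$ be one subject's vector of times. The component of the response vector orthogonal to $\mathbf s$ has the same law under both hypotheses. It is independent of the coordinate $Z$ in the direction $\mathbf s/\|\mathbf s\|$. Under the null, $Z$ is standard normal, with distribution function $\Phi$. Under the alternative it has distribution function $F$ and likelihood ratio
$$R(z)=\tfrac12\big(e^{2uz-2u^2}+e^{-uz-u^2/2}\big),\qquad u=\delta\|\mathbf s\|\le\delta\sqrt k .$$

Let $z_0=2\sqrt{\log n}$. Then $uz_0\le1/4$. Since $e^{-2t}+e^t\le2$ on $[0,1/4]$, we have $R(-z_0)\le1$. By convexity of $R$, the function $F-\Phi$ on $[-z_0,\infty)$ first decreases and then increases to zero. Therefore
$$\sup_z\{F(z)-\Phi(z)\}\le F(-z_0)\le\Phi(-z_0+u)\le2n^{-2}.$$
A trend-respecting test is a nonincreasing $[0,1]$-valued function of each subject's $Z$. Changing one subject from the null law to the alternative thus raises its expectation by at most $2n^{-2}$. Changing all $n$ subjects in turn proves the claim. ∎

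*Proof of Proposition 2.* Here $h=1$ and $d\le\lambda\le2\log n$. The test does not depend on $\pi$, so we may apply Theorem 2 with every $\pi=2^{-j}\ge C/n$, $j\ge1$. If the power is less than $1-\alpha$, then
$$P\{D(X)\ge C(1+j)^2d^{-2}\}<2^{-j}$$
for all such $j$. Since $D(X)\le2$, summation gives $ED(X)\le C(d^{-2}+n^{-1})\le C'd^{-2}$. This proves the first claim.

For the second, we use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem on the approximation of $|t|$ quoted there. For every even $J$, these give two symmetric laws on $[-1,1]$ with the same first $J$ moments, whose first absolute moments differ by at least $c/J$.

Scale these laws by $A$ and use them in (A.4) with $N=1$. Then $D(x_\theta)=(|\theta_1|-\theta_1)/2$, so the two values of $ED(X)$ differ by at least $cA/(2J)$. The total variation bounds in Section A.4 use only the support $[-A,A]$ and the equality of moments. They therefore give a distance of at most $1/2$ for an even $J\le Cd$. Le Cam's two-point inequality completes the proof. ∎
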